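# The Price of Attribution in Biased Dueling Bandits with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a biased dueling bandit, a win of the first arm is reported after a random delay, and a loss is never reported. We ask how precisely these reports must be traced back to the duels that caused them. The player gives each duel one of $B$ labels and sees only the number of reports arriving under each label. For $K$ arms, horizon $T$ and median delay at most $d$, we prove that the minimax regret is
$$\tilde\Theta\big(\min\{T,\ \sqrt{KT}+d\lceil K/B\rceil\}\big).$$
The upper bound holds for every preference matrix, with or without a Condorcet winner. It needs no knowledge of the delay distribution, whose mean may be infinite. For a single counter, the previous guarantee was $\tilde O(K\sqrt T+K^2\mathbb E[D])$, and it required a Condorcet winner and a known mean delay. Our algorithm trains a bandit learner against a measured better response to itself. This creates a negative drift that cancels the interference between delayed reports. The lower bound follows from the communication complexity of set disjointness. We also treat censoring and give gap-dependent bounds.

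## 1 Introduction

The dueling bandit problem (Yue et al., 2012) models learning from comparisons. At each step the player presents two of $K$ arms and learns which one the user prefers. In advertising and recommendation, the answer often takes the form of a conversion, such as a purchase, that occurs much later.

Yi, Kang and Li (2024) formalized this as the *biased dueling bandit with stochastic delayed feedback*. A pending conversion looks like a loss, so the delay favors the second arm. They gave one algorithm for a known delay distribution and another for a known mean delay. They also showed that the second survives when only the total number of arriving conversions is visible. In that case its regret is
$$O\Big(K\sum_{k\ne1}\Big[\frac{\log (T\Delta_k^2)}{\Delta_k}+\mathbb E[D]\log\frac1{\Delta_k}\Big]\Big),\tag{1}$$
where arm 1 is a Condorcet winner with gaps $\Delta_k$. They asked whether knowledge of the delay can be dropped, whether the Condorcet assumption can be relaxed, and whether their lower bound for censored feedback is tight.

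Their two feedback models are the ends of a scale. A platform may be unable to follow individual users and still be able to distinguish a few campaign identifiers or discount codes. We therefore give the player $B$ labels and one conversion counter per label, and we determine the minimax regret for every $B$.

The difficulty is already visible for $B=1$. To measure anything through a delay of order $d$, the player must in general hold an experiment fixed for about $d$ steps. A standard self-play algorithm run on such blocks has regret of order $\sqrt{dKT}$, even for bounded delays. Algorithms with an additive delay cost avoid this by eliminating arms. Under cyclic preferences, however, there may be no arm to eliminate. Heavy-tailed delays add a second problem, because every experiment contaminates all later ones.

We handle both problems with one observation. Let $A$ be the centered preference matrix and $p$ the learner's distribution. The variance caused by testing only a few arms at a time and the contamination between tests are both governed by $\sum_kp_k(Ap)_k^2$. The same quantity, up to a constant factor, is the margin by which a simple better response defeats $p$. Training against that response cancels both costs.

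Our contributions are as follows. Here $\tau$ bounds the fraction of conversions that are ever reported, so $\tau=1$ means no assumption on censoring.

- We present BRP-Delay (Better-Response Probing). With high probability, its regret is $\tilde O(\sqrt{KT/\tau}+d\lceil K/B\rceil)$ for every preference matrix. It knows neither $d$ nor the delay distribution.
- A second tuning has expected regret $O(\sqrt{KT/\tau})$ against each arm and $O(\sum_k\log T/(\tau\Delta_k))$ against a Condorcet winner, up to an additive term that is polylogarithmic in $T$. Up to logarithms, this removes a factor $K$ from both terms of (1).
- We prove a matching lower bound for all $K,T,B,d,\tau$, up to logarithmic factors. It holds even for a known delay distribution and preferences given by utilities.

### 1.1 Related Work

Without delay, Saha and Gaillard (2022) obtain the optimal rates $\sqrt{KT}$ and $\sum_k\log T/\Delta_k$. Dudík et al. (2015) introduced the von Neumann winner and the regret we use for general matrices. Agarwal et al. (2022) study batched dueling bandits with a Condorcet winner and obtain a bound with an additive term quadratic in $K$. Wang et al. (2026) and Oh (2026) study delayed duels under parametric utility models.

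For ordinary bandits, Vernade et al. (2017) introduced delayed conversions. Lancewicki et al. (2021) showed that attributed feedback costs an additive delay quantile. For anonymous feedback, Pike-Burke et al. (2018) use elimination and a known mean delay to obtain $O(\sqrt{KT\log K}+K\mathbb E[D]\log T)$. Wang et al. (2021) consider unknown delays. Cesa-Bianchi et al. (2022) show that the rate for adversarial composite anonymous feedback is $\tilde\Theta(\sqrt{(d+1)KT})$. We know of no earlier bound for anonymous duels other than (1), and of no earlier trade-off in the number of counters.

Our proofs build on several existing ideas. Hsieh et al. (2022) cancel multiplicative gradient noise in unconstrained games by using an extrapolation step larger than the update step. Laslier and Laslier (2017) show that an urn which compares a random alternative with the winner of a random pair converges to the optimal strategy of a tournament. Our better response is a bandit counterpart of these two mechanisms.

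The regularizer combines the log-barrier (Wei and Luo, 2018) with the Tsallis–entropy hybrid of Zimmert and Seldin (2020). The gap-dependent analysis uses the self-bounding technique of Zimmert and Seldin (2021). The high-probability tuning follows the principle of Lee et al. (2020) and Zimmert and Lattimore (2022), which compensates an arm when its probability falls. Randomizing over blocks is the switchback design (Bojinov et al., 2023). The use of disjointness follows streaming lower bounds (Alon et al., 1999).

### 1.2 Organization

Section 2 defines the model. Section 3 gives the algorithm when a suitable block length is known, and Section 4 removes that requirement. Section 5 gives the lower bound and the minimax rate. Section 6 discusses limitations. Longer proofs are in the appendices.

## 2 Problem Setting

There are $K$ arms and a known horizon $T$, with $2\le K\le T$. Arm $i$ beats arm $j$ with probability $\mu_{ij}=1-\mu_{ji}$. The matrix $A_{ij}=\mu_{ij}-\frac12$ is skew-symmetric, with entries in $[-\frac12,\frac12]$. At each step $t$:

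1. The player selects an ordered pair $(u_t,v_t)$ and a label $c_t\in[B]$.
2. The environment independently draws $X_t\sim\mathrm{Bernoulli}(\mu_{u_tv_t})$ and a delay $D_t\sim\mathcal D$ in $\{0,1,2,\dots\}\cup\{\infty\}$. We call $X_t=1$ a *conversion*.
3. For each label $c$, the player observes $\sum_{s\le t}X_s\,\mathbb I(c_s=c,\ s+D_s=t)$.

The case $B=1$ is aggregated anonymous feedback. The case $B=T$, with one label per step, is the main model of Yi et al. (2024), with delays indexed from zero.

For $\tau\in(0,1]$ and an integer $d\ge0$, let $\mathfrak D(\tau,d)$ be the class of distributions satisfying
$$\mathbb P(D<\infty)\le\tau,\qquad \mathbb P(D\le d)\ge\tau/2 .$$
The player is given $\tau$. The default $\tau=1$ carries no information, and $\mathfrak D(1,d)$ contains every distribution with median at most $d$. In particular, one may then take $d\le2\mathbb E[D]$. If reports are censored after a window $M$, one may take $\tau=\tau_M:=\mathbb P(D\le M)$ and $d\le M$.

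The regret against arm $k$ and the overall regret are
$$\mathcal R_T(k)=\sum_{t=1}^T\frac{A_{ku_t}+A_{kv_t}}2,\qquad \mathcal R_T=\max_k\mathcal R_T(k).$$
If arm 1 is a Condorcet winner, meaning $\Delta_k=A_{1k}>0$ for all $k\neq 1$, then $\mathcal R_T(1)$ is the usual regret. For a general matrix, no arm beats the empirical distribution of played arms by more than $\mathcal R_T/T$. That distribution is therefore an approximate von Neumann winner.

We write $\Lambda=\log T$, $e_k$ for a basis vector, $\|\cdot\|$ for the Euclidean norm, and $C$ for universal constants that may change between occurrences. We use two standard facts about finite adapted sequences. Each stated inequality fails with probability at most $e^{-x}$.

**(F1)** If $I_n\in[0,1]$ has conditional mean $\pi_n$, then $\sum I_n\le\frac74\sum\pi_n+x$ and $\sum\pi_n\le2\sum I_n+2x$.

**(F2)** If $\zeta_n\in[-\frac12,\frac12]$ has conditional mean $\bar\zeta_n$, then $\sum(\zeta_n-\bar\zeta_n)\le\sum\zeta_n^2+x$.

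Both follow from Markov's inequality for exponential supermartingales, using $e^{\pm I}\le1+(e^{\pm1}-1)I$ and $e^{\zeta-\zeta^2}\le1+\zeta$.

## 3 Algorithm: Known Delay Scale

For the upper bounds we assume $B\le K$, since further labels can be left unused. In this section the player is given an even integer $\ell$ such that, with $L=B\ell$,
$$\tau\ell\ge1000\Lambda,\qquad \mathbb P(D\le L/2)\ge\tau/16,\qquad T\ge22L.\tag{2}$$
Set $N=\lfloor T/(22L)\rfloor$, $H=5\tau\ell$ and $\sigma^2=1/(\tau\ell)$.

To prepare for Section 4, we allow an initial warm-up of at most $L$ steps, in which each label generates at most $\tau\ell$ conversions with finite delay. We condition on the whole warm-up, including its delays. It may be empty.

### 3.1 Parameter Estimation

After the warm-up we play $2N$ consecutive blocks of $L$ steps. Labels are assigned cyclically, so each label has $\ell$ steps per block. Let $Z_{b,c}$ be the number of arrivals with label $c$ during block $b$, and set $Z_{0,c}=0$. In each block, each label runs one probe.

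**Probe$(i,w)$**, for an arm $i$ and a vector $w\in\mathbb R^K$ with $\|w\|_1\le2$:

1. Draw one uniform sign $\epsilon\in\{-1,1\}$.
2. At each of the label's $\ell$ steps, independently select opponent $v$ with probability $|w_v|/2$. Play $(i,v)$ if $\epsilon w_v>0$, and $(v,i)$ otherwise. With the remaining probability play $(i,i)$.
3. Return
$$m_{b,c}=\epsilon\,\frac{\min(Z_{b,c},H)-\min(Z_{b-1,c},H)}H\in[-1,1].$$

The *target* of the probe is $s=(Aw)_i$. Given $\epsilon$, each of its steps converts with probability $(1+\epsilon s)/2$.

For $r\ge0$, define
$$W_{r,c}=\sum_{t\text{ in block }b,\ c_t=c}\mathbb P(t+D\text{ lies in block }b+r),\qquad \theta_c=\frac{W_{0,c}}{2H},\qquad\theta=\frac1B\sum_c\theta_c ,$$
where the grid of blocks is extended indefinitely. These numbers do not depend on $b$, and $\sum_rW_{r,c}\le\tau\ell$. Each label has $\ell/2$ steps in the first half of a block, so (2) gives $W_{0,c}\ge\tau\ell/32$. Hence
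$$\theta_0:=\tfrac1{320}\le\theta_c\le\tfrac1{10}.$$
The algorithm never needs to know $\theta_c$.

In the analysis, the *past* includes all outcomes and delays already drawn, whether or not they have been observed. Write $Z_{b,c}=\mathrm{New}+\mathrm{Old}$, according to whether the conversions were generated during block $b$ or earlier. Let $\mathcal E$ be the event that $\mathrm{Old}\le3\tau\ell$ for all $b,c$. The warm-up contributes at most $\tau\ell$ to Old. Thus (F1) with $x=\tau\ell/4$ and a union bound give $\mathbb P(\mathcal E^c)\le T^{-10}$.

From now on we analyze the process in which the count passed to the algorithm is $\mathrm{New}+\min(\mathrm{Old},3\tau\ell)$. It coincides with the true process on $\mathcal E$. This changes probabilities by at most $T^{-10}$ and expected regret by at most 1.

**Proposition 1.** *Condition on the past before block $b$ and on the arguments of its $B$ probes. The outputs are then independent. There is a number $\lambda_{b,c}$, determined by the past and not by the arguments, such that*
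$$|\mathbb E\,m_{b,c}-\theta_cs|\le T^{-10},\qquad \mathbb E(m_{b,c}-\theta_cs-\epsilon\lambda_{b,c})^2\le\sigma^2 .$$
*Consequently, $\operatorname{Var}(m_{b,c})\le2\lambda_{b,c}^2+2\sigma^2$ and $\lambda_{b,c}^2\le2\mathbb E\,m_{b,c}^2+2\sigma^2$.*

*Proof.* Different labels use different signs and different steps, which gives independence. Given $\epsilon$, New is a sum of independent indicators with mean $(1+\epsilon s)W_{0,c}/2\le\tau\ell$. Let $z$ be the capped count from the previous block, and put
$$\lambda_{b,c}=\big(\min(\mathrm{Old},3\tau\ell)+W_{0,c}/2-z\big)/H .$$
Without the cap on the current count, the output would be
$$\theta_cs+\epsilon\lambda_{b,c}+\epsilon\,(\mathrm{New}-\mathbb E[\mathrm{New}\mid\epsilon])/H .$$
The last term has mean zero and second moment at most $\sigma^2/25$. The cap changes the output by at most $T$, and only when $\mathrm{New}>2\tau\ell$. By (F1), this has probability at most $T^{-250}$. The two displayed bounds follow. The consequences follow from $(a+b)^2\le2a^2+2b^2$ and $\mathbb E(\theta_cs+\epsilon\lambda_{b,c})^2\ge\lambda_{b,c}^2$. ∎

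The random sign thus turns the carry-over $\lambda_{b,c}$ into centered noise. This noise can be of constant size, while $\sigma^2$ is only $1/(\tau\ell)$. Controlling it is the purpose of Lemma 2 below.

### 3.2 Algorithm

A *systematic sample* from a distribution $p$ is drawn as follows (Madow, 1949). Partition $[0,1)$ into intervals of lengths $p_1,\dots,p_K$, draw $U$ uniformly, and let $i_c$ index the interval containing $U+c/B \bmod 1$. Each $i_c$ has distribution $p$, and arm $k$ occurs $\lfloor Bp_k\rfloor$ or $\lceil Bp_k\rceil$ times.

We use the regularizer
$$\Psi_n(p)=\gamma\sum_k\log\frac1{p_k}+\gamma B\sum_kp_k\log(Kp_k)-\beta_n\Big(\sum_k\sqrt{p_k}-1\Big).$$

**Algorithm 1: BRP-Delay**

*Learning.* For rounds $n=1,\dots,N$:

1. Let $p_n$ maximize $\langle p,\sum_{n'<n}f_{n'}\rangle-\Psi_n(p)$ over the simplex.
2. Draw a systematic sample $(j_{n,c})_c$ from $p_n$. In block $2n-1$, label $c$ runs Probe$(j_{n,c},p_n)$ and returns $a_{n,c}$.
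3. Form the better response
$$q_n=p_n+\frac1{4B}\sum_ca_{n,c}\,(e_{j_{n,c}}-p_n).$$
4. Draw an independent systematic sample $(i_{n,c})_c$ from $p_n$. In block $2n$, label $c$ runs Probe$(i_{n,c},q_n)$ and returns $y_{n,c}$.
5. Set $\hat h_{n,k}=\sum_cy_{n,c}\,\mathbb I(i_{n,c}=k)/p_{n,k}$, and compute $f_n$ according to the tuning below.

*Completion.* Let $Q=\sum_nq_n$ and $N_k^*=2TQ_k/N$. Each remaining duel has two slots. Fill the slots one at a time, each with an arm maximizing $N_k^*$ minus the number of slots it has occupied since step 1.

The vector $q_n$ may have negative entries. Its entries sum to one and $\|q_n\|_1\le3/2$, so the probes are well defined.

There are two tunings. In both, $\gamma_0\ge4$ is a sufficiently large universal constant.

**Basic tuning.** Take $\gamma=\gamma_0$, $\beta_n=\sigma\sqrt{Bn}$ and $f_n=\hat h_n$.

**Optimistic tuning.** Take $\gamma=\gamma_0+\sigma\sqrt{NB/(K\Lambda)}$ and $\beta_n=0$. The *level* of arm $k$ in round $n$ is the smallest integer $r\ge0$ with $p_{n,k}\ge2^{-r}/K$. Call $(n,k)$ *fresh* if $r\ge1$ and $n$ is among the first $\lceil12\cdot2^r\gamma K\Lambda/B\rceil$ rounds in which $k$ has level $r$. Set
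$$f_{n,k}=\begin{cases}2B&\text{if }(n,k)\text{ is fresh},\\[2pt] \hat h_{n,k}+\dfrac{\hat h_{n,k}^2}{\gamma(B+1/p_{n,k})}&\text{otherwise.}\end{cases}$$

### 3.3 Regret Analysis

Write $g_n(k)=(Ap_n)_k$ and $m_b=(m_{b,c})_c$, so that $m_{2n-1}=a_n$ and $m_{2n}=y_n$. Define
$$G_{2n-1}=\sum_cg_n(j_{n,c})^2,\qquad G_{2n}=\sum_cg_n(i_{n,c})^2,\qquad G=\sum_nG_{2n-1}.$$
Given the past before round $n$, both $G_{2n-1}$ and $G_{2n}$ have mean $B\sum_kp_{n,k}g_n(k)^2$.

The first lemma bounds the squared outputs by these quantities plus counting noise. It makes no assumption on the tail of $\mathcal D$.

**Lemma 2.** *There are nonnegative random variables $S_b,\Xi_b$ such that $\|m_b\|^2\le S_b+\Xi_b$ on $\mathcal E$, and*
$$\sum_bS_b\le C\Big(B+\sum_bG_b\Big),\qquad(\mathbb E\,\Xi_b^2)^{1/2}\le CB\sigma^2 .$$
*With probability at least $1-T^{-4}$, also $\max_b\Xi_b\le CB\sigma^2\Lambda$.*

The second lemma shows that completion absorbs the duels spent on learning.

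**Lemma 3.** *With probability at least $1-T^{-4}$, every arm $k$ satisfies*
$$\mathcal R_T(k)\le\frac TN(AQ)_k+CK\ell\Lambda .$$

It remains to bound $AQ$. Let $\mathcal G_n$ be the past at the end of block $2n-1$, and put $h_n=\mathbb E[\hat h_n\mid\mathcal G_n]$. Since each $i_{n,c}$ has distribution $p_n$, Proposition 1 gives
$$\|h_n\|_\infty\le B,\qquad\|h_n-B\theta Aq_n\|_\infty\le BT^{-10}.$$
Skew-symmetry gives $\langle p_n,Ap_n\rangle=0$ and $\langle p_n,Ae_j\rangle=-g_n(j)$. Therefore
$$B\theta\,(AQ)_k\le\sum_n\langle e_k-p_n,h_n\rangle-\frac\theta4\sum_{n,c}a_{n,c}\,g_n(j_{n,c})+1.\tag{3}$$

The first sum is the learner's regret. Through Lemma 2, it contains a term $CG/\gamma$, which could be linear in $N$. The second sum has mean at least $\theta_0\mathbb EG-1$. A large constant $\gamma$ therefore removes $G$ from the bound.

**Theorem 4.** *Under (2), the basic tuning satisfies, for every preference matrix and every arm $k$,*
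$$\mathbb E\,\mathcal R_T(k)\le C\big(\sqrt{KT/\tau}+K\ell\Lambda\big).$$
*If arm 1 is a Condorcet winner, it also satisfies*
$$\mathbb E\,\mathcal R_T(1)\le C\Big(\sum_{k\ne1}\frac\Lambda{\tau\Delta_k}+K\ell\Lambda\Big).$$

**Theorem 5.** *Under (2), the optimistic tuning satisfies, for every preference matrix and with probability at least $1-T^{-3}$,*
$$\mathcal R_T\le C\big(\sqrt{KT/\tau}\,\Lambda^{3/2}+K\ell\Lambda^2\big).$$

The proofs are in Appendix A.

## 4 Algorithm: Unknown Delay Distribution

### 4.1 Algorithm

A self-duel converts with probability exactly $1/2$, whatever the preferences are. It can therefore be used to measure the delay scale.

**Algorithm 2: BRP-Delay with calibration**

1. Set $\ell_0=\lceil1000\Lambda/\tau\rceil$. Play an arbitrary arm against itself, with cyclic labels.
2. At the checkpoints $t=2^rB\ell_0$, $r=0,1,\dots$, stop if the total number of arrivals so far is at least $\tau t/16$.
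3. On stopping at time $t$, set $\ell=2t/B$, so that $L=2t$. If $T\ge22L$, run Algorithm 1 with these $t$ steps as its warm-up. Otherwise play arbitrarily.

### 4.2 Regret Analysis

**Theorem 6.** *Let $B\ge1$, let $A$ be any preference matrix, and let $\mathcal D\in\mathfrak D(\tau,d)$. Put*
$$\Gamma=d\lceil K/B\rceil+K\Lambda/\tau .$$
*Algorithm 2, run with $\min(B,K)$ labels, has the following guarantees.*

*(a) With the optimistic tuning, with probability at least $1-T^{-2}$,*
$$\mathcal R_T\le C\big(\sqrt{KT/\tau}\,\Lambda^{3/2}+\Gamma\Lambda^2\big).$$

*(b) With the basic tuning,*
$$\max_k\mathbb E\,\mathcal R_T(k)\le C\big(\sqrt{KT/\tau}+\Gamma\Lambda\big).$$

*(c) With the basic tuning, if arm 1 is a Condorcet winner,*
$$\mathbb E\,\mathcal R_T(1)\le C\Big(\sum_{k\ne1}\frac\Lambda{\tau\Delta_k}+\Gamma\Lambda\Big).$$

The proof is in Appendix B.

**Remark 1.** With $\tau=1$, the algorithm uses no information about the delay. With $\tau=\tau_M$, part (b) shows that the lower bound $\sqrt{KT/\tau_M}$ of Yi et al. (2024, Remark 2) is tight up to a universal constant for large $T$. Both conclusions hold with a single counter.

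## 5 Lower Bound on the Regret

**Theorem 7.** *For all $2\le K\le T$, $B\ge1$, $\tau\in(0,1]$ and $d\ge0$, there is a distribution $\mathcal D\in\mathfrak D(\tau,d)$ with the following property. For every algorithm, even one that knows $\mathcal D$, there is a matrix of the form $A_{ij}=z_i-z_j$ with a Condorcet winner $k$ such that*
$$\mathbb E\,\mathcal R_T(k)\ge\frac1C\min\Big\{T,\ \sqrt{KT/\tau}+d+\frac{Kd}{B\Lambda^2}\Big\}.$$

For the last term we construct a delay under which the feedback can be simulated from $O(B\Lambda^2)$ bits per $d$ steps. Two parties who each hold part of the utilities can then run the algorithm with little communication. However, finding the winner solves set disjointness, which needs $\Omega(K)$ bits. Appendix C gives the proof.

**Corollary 8 (minimax regret).** *Let $\Phi=\min\{T,\sqrt{KT/\tau}+d\lceil K/B\rceil\}$. Then*
$$\frac\Phi{C\log^2T}\ \le\ \inf_{\text{algorithms}}\ \sup_{A,\ \mathcal D\in\mathfrak D(\tau,d)}\mathbb E\,\mathcal R_T\ \le\ C\Phi\log^3T .$$
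*One algorithm attains the upper bound for all $d$ simultaneously.*

*Proof.* The lower bound follows from Theorem 7. The upper bound is trivial if $\Phi=T$. Otherwise $K/\tau\le\sqrt{KT/\tau}$, and Theorem 6(a) applies. ∎

**Remark 2.** Up to logarithms, each doubling of the number of labels halves the cost of delay until $B=K$. Beyond that point, even exact attribution of every conversion does not improve the minimax rate.

## 6 Discussion

We have determined, up to logarithmic factors, how attribution, delay and censoring combine in dueling bandits. The delay cost is additive at every level of attribution. Cyclic preferences and unknown heavy-tailed delays give the same minimax rate as utility-based preferences with a known delay distribution.

The results have some limits. The logarithmic factors do not match. For a fixed instance, Theorem 6(c) grows as $\log^2T$, so it improves on (1) in $K$ and in its assumptions, but not in the power of $\log T$. Without a Condorcet winner, the completion phase controls regret at the horizon and not at every earlier time. We have not optimized constants or run experiments. Finally, Proposition 1 uses a delay distribution common to all pairs. The corresponding trade-off for pair-dependent delays remains open.

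## Appendix A. Regret Analysis of Algorithm 1

Throughout, $B\le K\le T$, $2NB\le T$ and $22L\le T/N\le44L$.

### A.1 Proof of Lemma 2

Let $\epsilon_{b,c}$ and $s_{b,c}$ be the sign and target of probe $(b,c)$. For a step $t$ of that probe, put $\pi_t=(1+\epsilon_{b,c}s_{b,c})/2$. Define
$$\xi_{b,c}=\sum_{t\text{ in blocks }1,\dots,b,\ c_t=c}\Big[X_t\,\mathbb I(t+D_t\in\text{block }b)-\pi_t\,\mathbb P(t+D\in\text{block }b)\Big].$$
The summands are martingale differences bounded by 1. Their conditional variances sum to at most $\sum_rW_{r,c}\le\tau\ell$. Freedman's (1975) inequality gives
$$\mathbb P(|\xi_{b,c}|\ge z)\le2\exp\Big(-\frac{z^2}{2\tau\ell+2z/3}\Big).$$
Since $\tau\ell\ge1000\Lambda$, we obtain
$$\mathbb E\,\xi_{b,c}^4\le C(\tau\ell)^2,\qquad\mathbb P\Big(\max_{b,c}\xi_{b,c}^2>C\tau\ell\Lambda\Big)\le T^{-4}.\tag{4}$$

Let $O_{b,c}$ count the warm-up conversions with label $c$ that arrive in block $b$. Sequences indexed by blocks are zero for $b\le0$, and $W_{-1,c}=0$. Then
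$$Z_{b,c}=O_{b,c}+\frac12\sum_{r=0}^{b-1}W_{r,c}\,(1+\epsilon_{b-r,c}\,s_{b-r,c})+\xi_{b,c}.$$
Subtract the same identity for $b-1$. Capping is 1-Lipschitz, so on $\mathcal E$,
$$|m_{b,c}|\le\sum_{r\ge0}\frac{W_{r,c}+W_{r-1,c}}{2H}\,|s_{b-r,c}|+\delta_{b,c}+\frac{|\xi_{b,c}|+|\xi_{b-1,c}|}H,$$
where $\delta_{b,c}=(O_{b,c}+O_{b-1,c}+W_{b-1,c}/2)/H$. We have $\sum_b\delta_{b,c}\le1/2$, and hence $\sum_b\|\delta_b\|^2\le B$.

For every label, $W_{r,c}\le\ell\,\mathbb P((r-1)L<D<(r+1)L)$, and these bounds sum to at most $2\tau\ell$. The coefficient of $|s_{b-r,c}|$ is therefore at most a number $\nu_r$ that does not depend on $c$, with $\sum_r\nu_r\le2/5$.

The targets are $s_{2n-1,c}=g_n(j_{n,c})$ and
$$s_{2n,c}=g_n(i_{n,c})+\frac1{4B}\sum_{c'}a_{n,c'}\big(A_{i_{n,c}j_{n,c'}}-g_n(i_{n,c})\big).\tag{5}$$
The last bracket has absolute value at most 1. Thus $\|s_b\|\le\sqrt{G_b}+\|m_{b-1}\|$ for every $b$, and on $\mathcal E$,
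$$\|m_b\|\le\sum_r\nu_r\|m_{b-1-r}\|+\sum_r\nu_r\sqrt{G_{b-r}}+\|\delta_b\|+\frac{\|\xi_b\|+\|\xi_{b-1}\|}H .$$
Substituting this inequality into itself repeatedly gives
$$\|m_b\|\le\sum_r\phi_r\Big(\sqrt{G_{b-r}}+\|\delta_{b-r}\|+\frac{\|\xi_{b-r}\|}H\Big)$$
for deterministic $\phi_r\ge0$ with $\sum_r\phi_r\le(2+\frac25)/(1-\frac25)=4$. By Cauchy–Schwarz, we may take
$$S_b=12\sum_r\phi_r\big(G_{b-r}+\|\delta_{b-r}\|^2\big),\qquad\Xi_b=12\sum_r\phi_r\frac{\|\xi_{b-r}\|^2}{H^2}.$$
Summing over $b$ gives the bound on $\sum_bS_b$. The bounds on $\Xi_b$ follow from (4) and Minkowski's inequality. ∎

### A.2 Proof of Lemma 3

Put $x=6\Lambda$ and $P_k=\sum_np_{n,k}$. Let $J_k$ and $I_k$ count the occurrences of $k$ among all $j_{n,c}$ and all $i_{n,c}$, respectively. In each sample, the count is $\lfloor Bp_{n,k}\rfloor$ plus an indicator, and it has mean $Bp_{n,k}$. Applying (F1) to these indicators gives $I_k,J_k\le2BP_k+x$. Hence
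$$Q_k\ge\frac34P_k-\frac{J_k}{4B}\ge\frac{P_k}4-\frac x{4B},\qquad\sum_n|q_{n,k}|\le\frac54P_k+\frac{J_k}{4B}\le2P_k+\frac xB .$$
In particular, $N_k^*\ge11LP_k-22\ell x$.

As the probed arm, $k$ occupies at most $2\ell(I_k+J_k)\le8LP_k+4\ell x$ slots. The conditional probabilities of selecting it as an opponent sum to $\frac L2(P_k+\sum_n|q_{n,k}|)$. By (F1), it is selected at most $3LP_k+2\ell x$ times. So its number of slots during learning exceeds $N_k^*$ by at most $28\ell x$. These statements hold for all $k$ outside an event of probability $3Ke^{-x}\le T^{-4}$. The warm-up adds at most $2L\le2K\ell$ slots in total.

Since $\sum_kN_k^*=2T$, the deficits during completion sum to the number of unfilled slots. The chosen arm therefore always has a positive deficit, and choosing it leaves a surplus below 1. Let $N_k$ be the final number of slots of arm $k$. Then
$$\sum_k|N_k-N_k^*|=2\sum_k(N_k-N_k^*)_+\le CK\ell\Lambda .$$
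The lemma follows from $\mathcal R_T(k)=\frac12\sum_jA_{kj}N_j$. ∎

### A.3 A Bound for the Learner

Fix a comparator arm $k^*$. Put
$$u=(1-KT^{-2})e_{k^*}+T^{-2}\mathbf 1,\qquad\rho_n=\sum_{k\ne k^*}\sqrt{p_{n,k}},\qquad\kappa_{n,k}=\gamma(1+Bp_{n,k})+\beta_n\sqrt{p_{n,k}} .$$
Since $\|h_n\|_\infty\le B$, we have $\sum_n\langle e_{k^*}-u,h_n\rangle\le1$.

**Lemma 9.** *Let $z_{n,k}=p_{n,k}(f_{n,k}-\alpha_n)$ for arbitrary scalars $\alpha_n$. Suppose $|z_{n,k}|\le2(1+Bp_{n,k})$ for all $n,k$. Then, with $\beta_0=0$,*
$$\sum_n\langle u-p_n,f_n\rangle\le3\gamma K\Lambda+\sum_n(\beta_n-\beta_{n-1})\rho_n+3\sum_{n,k}\frac{z_{n,k}^2}{\kappa_{n,k}} .$$

*Proof.* Let $M_n$ be the maximum value in step 1 of Algorithm 1. Define $M_{N+1}$ and $p_{N+1}$ in the same way, using $\beta_{N+1}=\beta_N$. Let $\mathrm{Br}_n$ be the Bregman divergence of $\Psi_n$.

The first two terms of $\Psi_n$ are nonnegative on the simplex, and $0\le\sum_k\sqrt{p_{n,k}}-1\le\rho_n$. Hence $M_1\le\beta_1\rho_1$. Evaluating the objective at $u$ gives $M_{N+1}\ge\sum_n\langle u,f_n\rangle-3\gamma K\Lambda$. Optimality of $p_n$ gives
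$$M_{n+1}\le M_n+\langle p_{n+1},f_n\rangle-\mathrm{Br}_n(p_{n+1},p_n)+(\beta_{n+1}-\beta_n)\rho_{n+1}.$$

It remains to bound $\langle p_{n+1}-p_n,f_n-\alpha_n\mathbf 1\rangle-\mathrm{Br}_n(p_{n+1},p_n)$. Dropping indices and writing $r=p_{n+1,k}/p_{n,k}$, coordinate $k$ contributes
$$(r-1)z-\gamma(r-1-\log r)-\gamma Bp\,(r\log r-r+1)-\tfrac12\beta\sqrt p\,(\sqrt r-1)^2 .$$
This is concave in $r$. Its derivative at $r=2$ is nonpositive because $\gamma\ge4$, so we may assume $r\le2$. On $(0,2]$ the three subtracted terms sum to at least $\kappa(r-1)^2/12$. The contribution is therefore at most $3z^2/\kappa$. ∎

### A.4 Proof of Theorem 4

Apply Lemma 9 with $\alpha_n=\sum_cy_{n,c}$. We first bound its last term in a fixed round, suppressing the index $n$. Let $\mathcal F$ be the past before that round.

Put $\chi_{ck}=\mathbb I(i_c=k)-p_k$, so that $z_k=\sum_c\chi_{ck}y_c$. Systematic sampling gives
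$$\sum_c|\chi_{ck}|\le2Bp_k+1,\qquad\sum_k|\chi_{ck}|\le2 .$$
In particular, the hypothesis of Lemma 9 holds. For $v\in\mathbb R^B$, define
$$\|v\|_*^2=\sum_k\frac{(\sum_c\chi_{ck}v_c)^2}{\kappa_k},\qquad\omega_c=\sum_k\frac{\chi_{ck}^2}{\kappa_k}.$$
We must bound $\mathbb E\|y\|_*^2$. Cauchy–Schwarz gives
$$\|v\|_*^2\le\frac4\gamma\|v\|^2,\qquad\|v\|_*^2\le B\sum_c\omega_cv_c^2 .\tag{6}$$
Moreover, for every $c$,
$$\mathbb E[\omega_c\mid\mathcal G]=\bar\omega:=\sum_k\frac{p_k(1-p_k)}{\kappa_k}\le\min\Big\{\frac1\gamma,\frac{2\rho}\beta\Big\},\tag{7}$$
and $\bar\omega$ is determined by $\mathcal F$.

Let $\bar a=\mathbb E[a\mid\mathcal F,j]$ and $\bar y=\mathbb E[y\mid\mathcal G,i]$. Decompose $y=(y-\bar y)+v'+v''$, where
$$v'_c=\frac{\theta_c}{4B}\sum_{c'}(a_{c'}-\bar a_{c'})\big(A_{i_cj_{c'}}-g(i_c)\big).$$
We bound the three parts separately.

*The part $y-\bar y$.* Given $(\mathcal G,i)$, its coordinates are independent and centered. The numbers $\lambda_{2n,c}$ are determined by $\mathcal G$. Proposition 1 and (7) therefore give
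$$\mathbb E\|y-\bar y\|_*^2\le\mathbb E\Big[\bar\omega\sum_c(2\lambda_{2n,c}^2+2\sigma^2)\Big]\le C\,\mathbb E\big[\bar\omega\,(\|y\|^2+B\sigma^2)\big].$$

*The part $v'$.* Given $\mathcal F$, the sample $i$ is independent of $(j,a)$. Given $(\mathcal F,j)$, the coordinates of $a$ are independent. Hence $\mathbb E[(v'_c)^2\mid\mathcal F,i,j]\le B^{-2}\,\mathbb E[\|a\|^2\mid\mathcal F,j]$. The second bound in (6) yields
$$\mathbb E\|v'\|_*^2\le\mathbb E[\bar\omega\|a\|^2].$$

*The part $v''$.* By (5) and Proposition 1, $|v''_c|\le|g(i_c)|+\frac1B\sum_{c'}|g(j_{c'})|+2T^{-10}$. The first bound in (6) yields
$$\|v''\|_*^2\le\frac C\gamma\big(G_{2n}+G_{2n-1}+BT^{-20}\big).$$

Now put $\bar\rho_n=\sum_{k\ne k^*}\sqrt{\mathbb Ep_{n,k}}$, and let $b\in\{2n-1,2n\}$. By Lemma 2 and (7), on $\mathcal E$,
$$\bar\omega_n\|m_b\|^2\le\frac{S_b}\gamma+\frac{2\rho_n\Xi_b}{\beta_n}.$$
Cauchy–Schwarz, applied to each summand of $\rho_n$, gives $\mathbb E[\rho_n\Xi_b]\le CB\sigma^2\bar\rho_n$. Also $\mathbb E\rho_n\le\bar\rho_n$. The event $\mathcal E^c$ contributes at most $2NB\,T^{-10}\le1$ in total. Summing over rounds and using $\mathbb EG_{2n}=\mathbb EG_{2n-1}$,
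$$\sum_n\mathbb E\|y_n\|_*^2\le CB+\frac C\gamma\,\mathbb EG+CB\sigma^2\sum_n\frac{\bar\rho_n}{\beta_n}.$$

We insert this into Lemma 9 and then into (3). Here $\mathbb E\langle u-p_n,\hat h_n\rangle=\mathbb E\langle u-p_n,h_n\rangle$, and Proposition 1 gives $\mathbb E\sum_{n,c}a_{n,c}g_n(j_{n,c})\ge\theta_0\mathbb EG-1$. With $\beta_n=\sigma\sqrt{Bn}$, we obtain
$$B\theta\,\mathbb E(AQ)_{k^*}\le C\gamma K\Lambda+C\sigma\sqrt B\sum_n\frac{\bar\rho_n}{\sqrt n}+\Big(\frac C\gamma-\frac{\theta_0^2}4\Big)\mathbb EG .$$
The constants so far do not depend on $\gamma$. Choose $\gamma_0$ so that the last coefficient is nonpositive. Then
$$B\,\mathbb E(AQ)_{k^*}\le CK\Lambda+C\sigma\sqrt B\sum_n\frac{\bar\rho_n}{\sqrt n}.\tag{8}$$

Since $|\mathcal R_T(k^*)|\le T$ and $|(AQ)_{k^*}|\le N$ always hold, Lemma 3 gives
$$\mathbb E\mathcal R_T(k^*)\le\frac TN\mathbb E(AQ)_{k^*}+CK\ell\Lambda,\qquad\text{with }\ \frac TN\le44B\ell.\tag{9}$$
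The first claim follows from (8), (9), $\bar\rho_n\le\sqrt K$ and $\ell\sigma\sqrt{BKN}\le\sqrt{KT/\tau}$.

For the second claim take $k^*=1$. Since $|a_{n,c}|\le1$, we have $\mathbb Eq_{n,k}\ge\frac12\mathbb Ep_{n,k}$. Thus $\mathbb E(AQ)_1\ge\frac12\sum_n\sum_{k\ne1}\Delta_k\mathbb Ep_{n,k}$. Each summand in (8) satisfies
$$C\sigma\sqrt{\frac{B\,\mathbb Ep_{n,k}}n}\le\frac B4\Delta_k\mathbb Ep_{n,k}+\frac{C^2\sigma^2}{n\Delta_k}.$$
The first terms on the right sum to at most half the left side of (8). Rearranging gives
$$B\,\mathbb E(AQ)_1\le CK\Lambda+C\sigma^2\Lambda\sum_{k\ne1}\frac1{\Delta_k}.$$
Now apply (9) and $\ell\sigma^2=1/\tau$. ∎

### A.5 Proof of Theorem 5

All uses of (F1) and (F2) below take $x=6\Lambda$. There are at most $T^2$ of them. Together with $\mathcal E$ and the events of Lemmas 2 and 3, they hold with probability at least $1-T^{-3}$. We work on this event.

Put $Y_{n,k}=p_{n,k}\hat h_{n,k}$. It is a sum of at most $1+Bp_{n,k}$ of the outputs $y_{n,c}$, so
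$$|Y_{n,k}|\le1+Bp_{n,k},\qquad\sum_k\frac{Y_{n,k}^2}{1+Bp_{n,k}}\le\|y_n\|^2.\tag{10}$$
At level $r\ge1$ we have $p_{n,k}\le2^{1-r}/K$. Summing over arms and levels,
$$F:=\sum_{(n,k)\text{ fresh}}Bp_{n,k}\le\sum_{r\ge1}\min\{2^{1-r}T,\ 48\gamma K\Lambda\}\le C\gamma K\Lambda^2.$$

*The comparator.* Fix $k$ and a level $r\le\log_2T$; higher levels contain only fresh rounds. At level $r$,
$$|\hat h_{n,k}|\le B+1/p_{n,k}\le2^{r+1}K.$$
Apply (F2) with $\zeta_n=-\hat h_{n,k}/(2^{r+1}\gamma K)$ on the non-fresh rounds of this level, and $\zeta_n=0$ elsewhere. The quadratic term of (F2) is dominated by the correction in $f_{n,k}$. Hence the sum of $h_{n,k}-f_{n,k}$ over these rounds is at most $12\cdot2^r\gamma K\Lambda$.

Every fresh round contributes at most $-B$. If $r\ge1$ and a non-fresh round exists, then at least $12\cdot2^r\gamma K\Lambda/B$ fresh rounds of that level have occurred. Only level zero can therefore make a positive net contribution, and
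$$\sum_n(h_{n,k}-f_{n,k})\le12\gamma K\Lambda\quad\text{for every }k.\tag{11}$$

*The learner.* Apply (F2) to $\zeta_n=(\gamma B)^{-1}\sum_{k:(n,k)\text{ not fresh}}Y_{n,k}$, which satisfies $\zeta_n^2\le\|y_n\|^2/(\gamma^2B)$. Together with (10), this gives
$$\sum_n\langle p_n,f_n-h_n\rangle\le\frac2\gamma\sum_n\|y_n\|^2+6\gamma B\Lambda+3F.\tag{12}$$

Next apply Lemma 9 with $\alpha_n=0$. Fresh pairs have $z_{n,k}=2Bp_{n,k}$, and other pairs have $|z_{n,k}|\le2|Y_{n,k}|$. So the hypothesis holds, and the last term of the lemma is at most $\frac{12}\gamma(F+\sum_n\|y_n\|^2)$. Combining this with (11) and (12), for every $k^*$,
$$\sum_n\langle e_{k^*}-p_n,h_n\rangle\le C\gamma K\Lambda^2+\frac C\gamma\sum_n\|y_n\|^2.\tag{13}$$

*The squared outputs.* The variables $G_{2n-1}/B$ and $G_{2n}/B$ lie in $[0,1]$ and have the same mean given the past before round $n$. The two parts of (F1) give $\sum_nG_{2n}\le C(G+B\Lambda)$. By Lemma 2,
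$$\sum_n\|y_n\|^2\le C\big(G+B\Lambda+NB\sigma^2\Lambda\big).\tag{14}$$

*The drift.* Apply (F2) to $\zeta_n=-(\gamma B)^{-1}\sum_ca_{n,c}g_n(j_{n,c})$, conditioning also on the sample $j_n$. We have $\zeta_n^2\le G_{2n-1}/(\gamma^2B)$. Proposition 1 gives
$$\sum_{n,c}a_{n,c}g_n(j_{n,c})\ge\Big(\theta_0-\frac1\gamma\Big)G-6\gamma B\Lambda-1.\tag{15}$$

Insert (13)–(15) into (3). For a large enough universal $\gamma_0$, the coefficient of $G$ is nonpositive. Thus, for every $k^*$,
$$B(AQ)_{k^*}\le C\Big(\gamma K\Lambda^2+\frac{NB\sigma^2\Lambda}\gamma\Big)\le C\big(K\Lambda^2+\sigma\sqrt{KNB}\,\Lambda^{3/2}\big).$$
Lemma 3 and $T/N\le44B\ell$ complete the proof. ∎

## Appendix B. Proof of Theorem 6

Assume $B\le K$, and imagine that the self-duels continue until time $T$. The number of arrivals by time $t$ is a sum of independent indicators with mean $\frac12\sum_{r=0}^{t-1}\mathbb P(D\le r)$. At every checkpoint, $\tau t/B\ge1000\Lambda$. By (F1), each of the following statements fails with probability at most $T^{-5}$.

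- If $\mathbb P(D\le t)<\tau/16$, the count is below $\tau t/16$. Indeed, its mean is at most $\tau t/32$; take $x=\tau t/200$.
- If $t\ge4d$, the count is at least $\tau t/16$. Indeed, its mean is at least $3\tau t/16$; take the same $x$.
- A given label has generated at most $2\tau t/B$ conversions with finite delay. Indeed, their mean number is at most $\tau t/(2B)$; take $x=\tau t/B$.

There are at most $T/B$ checkpoints, so all these statements hold with probability at least $1-3T^{-4}$. On this event, calibration lasts at most $\max\{B\ell_0,8d\}$ steps.

If Algorithm 1 is never started, then $T\le44\max\{B\ell_0,8d\}\le C\Gamma$, and all three claims are trivial. Otherwise (2) and the warm-up condition hold, and
$$K\ell\le2K\ell_0+16Kd/B\le C\Gamma .$$
These properties depend only on the draws made before calibration stops. Conditionally on any warm-up with these properties, Theorems 4 and 5 apply. The remaining warm-ups have probability at most $3T^{-4}$ and add at most 1 to the expected regret. ∎

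## Appendix C. Proof of Theorem 7

It suffices to prove the bound for each of the three terms, capped at $T$, and then choose the distribution for the largest. Let $A^{k,\Delta}$ be the matrix in which arm $k$ beats every other arm by $\Delta$ and all other pairs tie. It has the required utility form. Let $N_k$ be the number of slots occupied by arm $k$.

### C.1 The Term $\sqrt{KT/\tau}$

This is the standard change-of-measure argument, as in Yi et al. (2024). Let $D=0$ with probability $\tau$ and $D=\infty$ otherwise. Each observation is then Bernoulli with mean $\tau\mu_{u_tv_t}$.

Under $A=0$, some arm $k$ has $\mathbb EN_k\le2T/K$. Put $\Delta=\frac1{16}\min\{1,\sqrt{K/(\tau T)}\}$. Since $\mathrm{kl}(\tau/2,\tau(\frac12\pm\Delta))\le16\tau\Delta^2$, the divergence between the interactions under $0$ and $A^{k,\Delta}$ is at most $32\tau\Delta^2T/K\le1/8$. Pinsker's inequality gives $\mathbb EN_k/(2T)\le\frac12+\frac14$ under $A^{k,\Delta}$. The expected regret there is at least $T\Delta/4$.

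### C.2 The Term $d$

Let $D=d$ with probability $\tau$ and $D=\infty$ otherwise. The first $\min(d,T)$ duels are chosen without any information. Some arm $k$ occupies at most half of their slots in expectation. Under $A^{k,1/2}$, the expected regret is at least $\min(d,T)/4$.

### C.3 The Term $Kd/(B\Lambda^2)$

We use the following theorem of Kalyanasundaram and Schnitger (1992) and Razborov (1992). Alice holds $a\in\{0,1\}^K$ and Bob holds $b\in\{0,1\}^K$. They are promised that $a_k=b_k=1$ for at most one $k$. There is a universal $\eta>0$ such that every public-coin protocol that decides whether such a $k$ exists, with error at most $1/3$, uses at least $\eta K$ bits.

Put
$$m=\lceil\log_2(8T)\rceil,\qquad w=\Big\lfloor\frac d{3m}\Big\rfloor,\qquad T_0=\min\Big\{T,\Big\lfloor\frac{\eta Kw}{4Bm}\Big\rfloor\Big\}.$$
If $K\le4/\eta$, $w=0$ or $T_0=0$, then $Kd/(B\Lambda^2)\le C(d+K)$, and the previous two bounds suffice. Otherwise $T_0\ge C^{-1}\min\{T,Kd/(B\Lambda^2)\}$. We show that the regret exceeds $T_0/20$ on some instance.

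**The delay.** Let $U_1,\dots,U_m$ be uniform on $\{0,\dots,w-1\}$ and $V_1,\dots,V_m$ uniform on $\{0,\dots,2w-1\}$, all independent. Put $D'=\sum_rU_r$ and $D''=\sum_rV_r$. Let $D=D'+D''$ with probability $\tau$ and $D=\infty$ otherwise. Since $D'+D''\le d$, this distribution belongs to $\mathfrak D(\tau,d)$.

**Lemma 10.** *Conditioning on any value of $D'\bmod w$ changes the distribution of $D'+D''$ by at most $2^{-m}$ in total variation.*

*Proof.* Let $\Omega$ be the event that $U_r+V_r\in[w-1,2w-1]$ for some $r$. Each $r$ has this property with probability $(w+1)/(2w)$, so $\mathbb P(\Omega)\ge1-2^{-m}$. Given a sum in that range, $U_r$ is uniform on $\{0,\dots,w-1\}$.

Given all $m$ sums, the $U_r$ are independent. So on $\Omega$, the residue $D'\bmod w$ is conditionally uniform. It is also uniform unconditionally. Hence, for every $z$ and every residue $\varrho$,
$$\mathbb P(D'+D''=z\mid D'\equiv\varrho)\ge\mathbb P(D'+D''=z,\ \Omega).$$
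The conditional and unconditional distributions thus dominate a common measure of mass at least $1-2^{-m}$. ∎

Modify the environment by drawing $D'_t$ conditionally on $t+D'_t$ being a multiple of $w$. By Lemma 10 and a step-by-step coupling, the distribution of the interaction changes by at most $T2^{-m}\le1/8$ in total variation. Call $t+D'_t$ the *release time* of a conversion with finite delay. The remaining delays $D''_t$ are still i.i.d. and independent of all other draws.

**The preferences.** Given inputs $a,b$, set
$$\mu_{ij}=\frac12\cdot\frac{1+a_i-a_j}2+\frac12\cdot\frac{1+b_i-b_j}2 .$$
Then $A_{ij}=z_i-z_j$ with $z_i=(a_i+b_i)/4$. If $a_k=b_k=1$, arm $k$ is a Condorcet winner and all its gaps are at least $1/4$.

**The protocol.** Alice and Bob simulate $T_0$ steps of the algorithm in the modified environment, using public coins for the algorithm's randomness.

1. A fair public coin assigns each step to one of them. The owner privately draws the outcome from his or her term of $\mu_{ij}$. The owner also draws whether the delay is finite, and the release time.
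2. At each multiple of $w$, before that step's feedback is delivered, each party announces for every label how many of its conversions are released at that time.
3. They draw the remaining delays of the released conversions with public coins. Both can now compute all arrival counts up to the next announcement, so both can continue the algorithm.
4. At the end, they publicly choose one of the $2T_0$ slots uniformly. If it holds arm $k$, they exchange $a_k$ and $b_k$, and they accept exactly when both equal 1.

Each count takes at most $m$ bits. The total communication is at most
$$2Bm\,T_0/w+2\le\eta K/2+2<\eta K .$$
The protocol never accepts disjoint inputs.

Suppose the algorithm had expected regret at most $T_0/20$ against the winner on every intersecting input. Regret against a Condorcet winner is nondecreasing in time, and each slot holding another arm costs at least $1/8$. The expected fraction of such slots among the first $2T_0$ is then at most $1/5$. The protocol would err with probability at most $\frac15+\frac18<\frac13$, contradicting the disjointness bound. ∎
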